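# Almost Optimal Size Bounds for Neural Networks by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Siu, Roychowdhury and Kailath showed that a depth-$(d+1)$ neural network computing the parity of $n$ variables, with polynomially bounded weights and inverse polynomial separation, needs $\Omega(dn^{1/d-\epsilon})$ elements. Their theorem covers threshold elements, sigmoidal elements, and more generally elements that can be piecewise approximated by low degree rational functions. We give a short, self-contained proof by a different method. We call a set of inputs a *soft subcube* if some low degree probability distribution is concentrated on it. One maximization over signs shows that any $s$ threshold gates become constant on a soft subcube whose dimension is smaller by a factor $O(s\log^2 n)$. Applying this once per layer gives the bound $\Omega(dn^{1/d}/\log^2 n)$ for threshold circuits. The same step turns continuous elements into polynomials and gives the general theorem.

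# 1 Introduction

A basic question about neural networks is how many elements can be saved by adding layers. For the parity function the answer is known almost exactly. Siu, Roychowdhury and Kailath [11, 12] constructed depth-$(d+1)$ networks of size $O(dn^{1/d})$ and proved a nearly matching lower bound for a large class of elements.

The exponent $1/d$ has a simple explanation when every gate sees the inputs only through their sum. The $s_1$ gates of the first layer cut the range of the sum into intervals, one of which has length about $n/s_1$. The second layer leaves an interval of length about $n/(s_1s_2)$, and so on. Parity alternates at every step, so $s_1\cdots s_d$ must be at least about $n$. In this paper we make that argument work for general networks, with soft subcubes in place of intervals.

## 1.1 Background, Related Work and Definitions

The proof in [11, 12] extends the depth-2 method of Paturi and Saks [10] and has three stages:

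1. The theorem of Newman [9] and Gončar [4] supplies a rational approximation to $sgn$.
2. A gluing lemma [11, Lemma 1], extended to many intervals, joins the local approximations of an element into one rational function.
3. These rational functions are composed, and each layer is brought to a common denominator.

Recent work on sigmoidal networks still uses this method for its worst-case parity bound [6]. We replace the three stages by one extremal choice of signs (Lemma 2). Each element is confined to a single piece, so nothing is approximated across a jump or a junction, and no denominators are carried through the network.

Layer-by-layer elimination is familiar from proofs that fix variables at random. In depth $d+1$ such proofs give the exponents $1/(2d)$ [5] and $2/(3d-1)$ [13] for threshold circuits with arbitrary weights, and $1/(2d)$ for sigmoidal networks in the average case [6]. Those results concern harder settings, and none reaches $1/d$ when $d\ge2$.

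Several of our ingredients are borrowed. Reweighting by a nonnegative polynomial, as a substitute for conditioning, is used in sum-of-squares rounding. The closest statement we know is the scalar fixing lemma of Barak, Kothari and Steurer [2, Lemma 5.4]. The product in Lemma 2 is a dyadic form of Newman's polynomial, as in Beigel, Reingold and Spielman [3]; we need one elementary inequality about it, which we prove. Maximizing over signs and then flipping one is the device of Bang [1]. Replacing a restricted sigmoid by a polynomial appears in Li, Reichman, Williams and Wu [6]. Lemma 1 is a weighted form of the parity bound of Minsky and Papert [8]. Our contribution is the notion of a soft subcube and the elimination argument built on it.

Section 2 treats threshold circuits [11, Theorem 2], and Section 3 treats general networks [11, Theorem 4]. We first fix the model. Throughout, $n\geq4$, $L=\lceil\log_2 n\rceil$ and $Q=\{1,-1\}^n$. The PARITY function is $\chi(X)=\prod_i x_i$, and *polylog* stands for $\log^{O(1)}n$.

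**Definition 1** A *network of depth $d+1$* has nonempty layers of $s_1,\dots,s_d$ and $s_{d+1}=1$ elements. Element $v$ outputs $y_v=\gamma_v(t_v)$, where $t_v$ is an affine function of the input variables and of the outputs of any earlier layers. The coefficients of $t_v$, including the constant term, are its *weights*. The *size* is the number of elements. In a *threshold circuit* every $\gamma_v$ is $sgn$, with $sgn(0)=1$, and the weights are polynomially bounded integers. □

**Definition 2** [7] A network with output $y$ computes PARITY with *separation* $\delta>0$ if there is a real $\theta$ such that $\chi(X)(y(X)-\theta)\ge\delta$ for all $X\in Q$. □

**Definition 3** The elements belong to $\tilde R$ if the following holds for every constant $c$. On $[-n^c,n^c]$ we have $|\gamma_v|\le n^{O(1)}$, and this interval can be cut into polylog many pieces, inside each of which $\gamma_v$ is within $n^{-c}$ of a real rational function of polylog degree.

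The network is *stable* if for every constant $c$ there is a constant $c'$ such that, for all $v$ and $X$,
$$|t-t_v(X)|\le n^{-c'}\quad\Longrightarrow\quad|\gamma_v(t)-y_v(X)|\le n^{-c}.$$
All constants are independent of $v$ and $n$. □

**Remark 1** Sigmoidal, Gaussian radial basis and rectified linear elements belong to $\tilde R$. For the first two, use constants outside an interval of length $O(\log n)$, and replace the exponential by a Taylor polynomial inside it. Stability is automatic for these elements, and for any elements with polynomially bounded Lipschitz or Hölder constants. Jumps are allowed if the arguments $t_v(X)$ stay an inverse polynomial distance from them. □

**Remark 2** In [11] the class $\tilde R$ is described in words, and stability is left implicit. It corresponds to the modulus of continuity in the gluing lemma. Without such a condition the theorem would be false: both $e^{-t^2}\cos\pi t$ and $sgn$ belong to $\tilde R$, and applying them in turn to the number of $-1$'s in $X$ computes PARITY with two elements. □

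# 2 Results for Threshold Circuits

The uniform distribution on an $m$-dimensional subcube, viewed as a function on $Q$, is a polynomial of degree $n-m$. The central idea is to keep only this property and to let a little mass leak out. The *degree* of a function on $Q$ is the least degree of a polynomial that agrees with it on $Q$.

**Definition 4** Let $1\le m\le n$ be an integer. A set $A\subseteq Q$ is a *soft subcube of dimension $m$* if there is a probability distribution $\mu$ on $Q$ with
$$\deg\mu\le n-m\qquad\text{and}\qquad\mu(Q\setminus A)\le n^{-m}.$$
For an integer $D\geq1$, a function $g:Q\to\mathbf R$ has *order $D$* if $\deg g\le D$ and $|g|\le n^D$ on $Q$. □

The uniform distribution makes $Q$ a soft subcube of every dimension up to $n$. We first check that PARITY remains hard on a soft subcube.

**Lemma 1** If $g$ has order $D$ and $A$ is a soft subcube of dimension $D+1$, then $\chi g<1$ at some point of $A$.

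*Proof.* Every monomial of $\mu g$ omits a variable, so $\sum_X\mu g\chi=0$. If $\chi g\ge1$ on $A$, this sum is at least $1-n^{-D-1}-n^Dn^{-D-1}>0$. □

The next lemma does the work of eliminating a layer.

**Lemma 2** Let $g_1,\dots,g_s$ have order $D$, and put $b=DL$. If $m\geq1$ is an integer and $A$ is a soft subcube of dimension $6sb^2m$, then there are signs $\tau_1,\dots,\tau_s\in\{1,-1\}$ such that
$$A'=\{X\in A:\ \tau_ig_i(X)>-1\text{ for all }i\}$$
is a soft subcube of dimension $m$.

*Proof.* We use a weight that strongly prefers $t$ to $-t$. Put
$$P(t)=\prod_{j=1}^{b}(2^j+t),\qquad H(t)=1+P(t)^{2Lm}.$$
Let $1\le t\le n^D$, and note that $n^D\le2^b$. We have $2^j+t\ge|2^j-t|$ for every $j$, with a factor 3 to spare when $2^{j-1}\le t\le2^j$. Hence $P(t)\ge3\max(1,|P(-t)|)$. Since $9^{Lm}\ge n^{3m}$, this gives
$$H(-t)\le2n^{-3m}H(t)\qquad(1\le t\le n^D).\tag{1}$$
For $|t|\le n^D$, each factor of $P$ has absolute value at most $2^{b+1}\le n^{2D}$, so $1\le H(t)\le n^{5b^2m}$.

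Let $\mu$ be the distribution for $A$. For each sign vector $\tau$ put
$$F_\tau(X)=\mu(X)\prod_{i=1}^sH(\tau_ig_i(X)),\qquad M_\tau=\sum_XF_\tau(X)\ge1.$$
**Choose $\tau$ to maximize $M_\tau$**, and let $\mu'=F_\tau/M_\tau$. This distribution has degree at most $n-6sb^2m+2sb^2m\le n-m$.

Fix $i$, and let $\tau'$ be $\tau$ with its $i$th sign flipped. Wherever $\tau_ig_i\le-1$, inequality (1) gives $F_\tau\le2n^{-3m}F_{\tau'}$. Since $M_{\tau'}\le M_\tau$, these points have $\mu'$-mass at most $2n^{-3m}$. Also
$$\mu'(Q\setminus A)\le n^{5sb^2m}\mu(Q\setminus A)\le n^{-sb^2m}\le n^{-4m}.$$
Dimensions are at most $n$, so $s\le n$. Therefore $\mu'(Q\setminus A')\le2sn^{-3m}+n^{-4m}\le n^{-m}$. □

**Theorem 1** A threshold circuit of depth $d+1$ for PARITY has size $\Omega(dn^{1/d}/\log^2n)$.

*Proof.* Let the integer $W\le n^{O(1)}$ bound, at every gate, the total absolute weight on the input variables. Choose a constant $D$ with $4W+1\le n^D$, and put $b=DL$.

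On a set where all earlier layers are constant, a gate computes $sgn(w\cdot X-a)$, and we may take $a$ to be an integer in $[-W,W+1]$. The gate is then the sign of $g=2(w\cdot X-a)+1$, which has order $D$ and takes odd integer values. The condition $\tau g>-1$ forces the gate to output $\tau$. Thus Lemma 2 makes layer $\ell$ constant at the cost of dividing the dimension by $6b^2s_\ell$.

Suppose that $(D+1)\prod_{\ell\le d}(6b^2s_\ell)\le n$. Starting from $Q$, we make layers $1,\dots,d$ constant in turn and reach a soft subcube of dimension $D+1$. There the function $g$ of the output gate satisfies $\chi g\ge1$, contrary to Lemma 1. So the supposition is false, and the inequality of arithmetic and geometric means gives
$$s_1+\dots+s_d\ \ge\ d(s_1\cdots s_d)^{1/d}\ >\ \frac{d}{6D^2L^2}\Big(\frac n{D+1}\Big)^{1/d}.\qquad\square$$

**Remark 3** Only the weights on the input variables had to be small integers. The thresholds and the weights between gates may be arbitrary real numbers. □

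# 3 Results for Networks of General Elements

A continuous element need not become constant on a soft subcube. However, Lemma 2 applies to polynomials as well as to linear functions, so it is enough that the element becomes nearly a polynomial. The pieces in Definition 3 are rational, and we first make them polynomial by two classical steps: subdividing dyadically near the poles, and truncating a geometric series.

Call a polynomial in one variable *tame* if its degree is polylog and its coefficients are at most $2^{\text{polylog}}$ in absolute value. A tame polynomial of a function of polylog order again has polylog order.

**Lemma 3** Let $\gamma\in\tilde R$, and let $\eta=n^{-c}$ for a constant $c>0$. The interval $\Delta=[-1/\eta,1/\eta]$ can be cut into polylog many intervals $[a,a']$ such that, for each of them, either $a'-a\le2\eta$ or $\gamma$ is within $2\eta$ of a tame polynomial on $[a-\eta,a'+\eta]$.

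*Proof.* Take the pieces and rational functions of Definition 3. Mark the endpoints of the pieces and the real parts of all the complex poles. For each marked point $z$, cut $\Delta$ at those points $z\pm2^j\eta$, $j=0,1,2,\dots$, that lie in it. There are $O(\log n)$ cuts for each $z$.

Consider a resulting interval with midpoint $u$ and length $\lambda>2\eta$. Its distance from each marked $z$ is at least its length, so $|z-u|\ge3\lambda/2$. Hence $I=[u-\lambda,u+\lambda]$, which contains $[a-\eta,a'+\eta]$, lies inside one piece. Let $r$ be the rational function of that piece, and put
$$p(t)=r(t)\prod_\zeta\Big(1-\Big(\frac{t-u}{\zeta-u}\Big)^k\Big),$$
where $\zeta$ runs over the poles of $r$ with multiplicity. Each factor cancels its pole, so $p$ is a real polynomial of degree at most $(k+1)\deg r$.

On $I$, each factor is within $(2/3)^k$ of 1, and $|r|\le n^{O(1)}$. A suitable $k=O(\log n)$ therefore gives $|p-r|\le\eta$, and so $|p-\gamma|\le2\eta$, on $I$. Finally, $|p|\le n^{O(1)}$ on the interval $I\subseteq\Delta$ of length at least $\eta$, so Lagrange's formula at equally spaced points of $I$ shows that $p$ is tame. □

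We can now repeat the proof of Theorem 1.

**Theorem 2** Consider a stable network of depth $d+1$ with elements in $\tilde R$, each of total absolute weight at most $W=n^{O(1)}$. If it computes PARITY with separation $\delta\ge n^{-O(1)}$, then its size is $\Omega(dn^{1/d-\epsilon})$ for every fixed $\epsilon>0$. For fixed $d$, its size is at least $dn^{1/d}/\log^{O(1)}n$.

*Proof.* If $d\ge1/\epsilon$, the first bound holds because the size exceeds $d$. We may therefore assume that $d$ is fixed. Then all $t_v$ and $y_v$ are polynomially bounded. Regard the input variables as layer 0, and assume $W\geq1$.

*Claim.* For each $\ell\le d+1$ and each constant $c>0$, there is a polylog integer $K$ with the following property. For every integer $m\ge1$ with $Ks_1\cdots s_\ell\,m\le n$, there is a soft subcube of dimension $m$ on which every output of layers $0,\dots,\ell$ is within $n^{-c}$ of a function of order $K$.

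For $\ell=0$ take $Q$. For $\ell\ge1$, use stability to choose $\eta=n^{-c'}\le n^{-c}/4$ so small that $|t_v|+1\le1/\eta$ and
$$|t-t_v(X)|\le4\eta\quad\Longrightarrow\quad|\gamma_v(t)-y_v(X)|\le n^{-c}/2.\tag{2}$$
Apply the claim for $\ell-1$ with error at most $\eta/W$. On the resulting soft subcube, each argument $t_v$ in layer $\ell$ is within $\eta$ of a function $g_v$ of polylog order.

Now apply Lemma 2 to the functions $(g_v-a)/\eta$, where $v$ runs over layer $\ell$ and $a$ runs over the endpoints of the intervals that Lemma 3 gives for $\gamma_v$. This divides the dimension by a factor $s_\ell\cdot\text{polylog}$ that does not depend on $m$, as the claim allows.

For each $v$ and $a$, either $g_v>a-\eta$ throughout the new soft subcube $A'$, or $g_v<a+\eta$ throughout $A'$. The first holds for $a=-1/\eta$ and the second for $a=1/\eta$. Hence there are consecutive endpoints $a<a'$ with
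$$a-\eta<g_v<a'+\eta\quad\text{on }A'.$$
If $a'-a\le2\eta$, then $|a-t_v|\le4\eta$ on $A'$, and by (2) the output $y_v$ is within $n^{-c}$ of the constant $\gamma_v(a)$. Otherwise Lemma 3 gives a tame $p$, and on $A'$ we have
$$|y_v-p(g_v)|\le|y_v-\gamma_v(g_v)|+2\eta\le n^{-c}.$$
In both cases the approximating function has polylog order. This proves the claim.

Take $\ell=d+1$, and choose $c$ with $n^{-c}\le\delta/2$. If $G$ is the approximation to the output of the network, then $g=2(G-\theta)/\delta$ satisfies $\chi g\ge1$ on the soft subcube. Since $\theta$ lies between two output values, $g$ has a polylog order $D$ that does not depend on $m$. Lemma 1 excludes $m=D+1$, so
$$K(D+1)\,s_1\cdots s_d>n.$$
The size is therefore at least $d(s_1\cdots s_d)^{1/d}\ge dn^{1/d}/\log^{O(1)}n$. □

**Remark 4** The proofs also give the extension in [11] to other functions. Let $f$ have *strong degree* $k\geq1$, meaning that $k$ is the least degree of a polynomial $g$ with $fg>0$ on $Q$. By Gordan's theorem, a linear space of functions on a finite set either contains a strictly positive function or is orthogonal to some probability distribution. So there is a distribution $\nu$ with $\sum_X\nu fg=0$ whenever $\deg g<k$.

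In Definition 4, replace the degree condition by $\mu=\nu G$ with $\deg G\le k-m$. Every step then applies with $f$ in place of $\chi$ and with starting dimension $k$. Both theorems thus hold for all functions of strong degree $\Omega(n)$. These include the Complete Quadratic function, which is $\binom w2\bmod2$ when $w$ variables are true. Indeed $\binom{2w}2\equiv w\pmod2$, so identifying its variables in pairs yields PARITY on $\lfloor n/2\rfloor$ variables. □
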